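# Counterexamples and Parallel Time in Learning Nearly Reversible DFA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Díaz, Gavaldà, and Watanabe (1994) showed that learning an $n$-state deterministic finite automaton (dfa) from Membership and Equivalence queries takes parallel time $\Theta(n/\log n)$. They traced this to the $\Theta(n/\log n)$ counterexamples that a feasible learner needs. Permutation automata, however, need no counterexamples and only one round of queries. This paper studies what happens in between. The *defect* of a dfa is the number of transitions that must be redirected to make it a permutation automaton. We give a randomized polynomial-time algorithm that, given $n$, learns any dfa of defect $d$ from at most $d$ counterexamples. For every $d\ge 64$, the optimal number of counterexamples is $\Theta(\min\{d,n/\log n\})$. Parallel time behaves differently: it is $\Theta(n/\log n)$ already for binary automata of defect 64, although 64 counterexamples suffice for them.

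## 1 Introduction

Angluin [Ang87] proved that Deterministic Finite Automata (DFA) can be identified in polynomial time from Membership and Equivalence queries. Queries of the second kind are the costly ones, because the teacher has to produce a counterexample. For $n$ states, a polynomial-time learner needs $\Theta(n/\log n)$ of them [BDGW92, BGHM93]. Building on this, Balcázar, Díaz, Gavaldà, and Watanabe [BDGW94] showed that the optimal parallel time with polynomially many processors is also $\Theta(n/\log n)$. They suggested that obtaining counterexamples is what prevents parallelization, and asked how general this is.

The usual hard examples are made of Moore's combination locks [Moo56], in which every wrong letter leads to the same dead state. Such an automaton is irreversible almost everywhere. At the other extreme lie the permutation automata, which Rivest and Schapire [RS93] learn with no counterexamples at all. We ask how much irreversibility it takes to make counterexamples necessary, and how much it takes to make learning sequential. Our measure is the *defect* $d$, the least number of transitions to be redirected so that every letter permutes the states.

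The two questions have different answers. First, we give a polynomial-time learner that, with high probability, receives at most $d$ counterexamples, whatever the number of states. It rests on the following fact: a hypothesis that survives a polynomial number of random tests is either correct or has smaller defect than the target.

Next, we construct combination locks of arbitrary length and defect at most 64. They show that $\Omega(\min\{d,n/\log n\})$ counterexamples are necessary for all $d\ge64$. They also show that the full lower bound $\Omega(n/\log n)$ on parallel time holds at defect 64. Thus the need for counterexamples grows in proportion to the defect, while parallel time reaches its worst case at a constant. We do not determine the complexity for $1\le d\le 63$.

Finally, we apply the method to conformance testing and to multiplicity automata.

To our knowledge, no bound better than $O(n/\log n)$ counterexamples was known for any $d\ge1$. The closest results are [RS93], which covers $d=0$, and the algorithm of Ron and Rubinfeld [RR97], which needs no counterexamples when a random walk covers the target quickly. In conformance testing, Vaandrager and Melse [VM25] allow many extra states, provided that all are close to known ones. Our locks show that bounded defect guarantees neither property. Later lower bounds on the total number of queries [KGV23] do not restrict the defect. Like the algorithms of [RS93, RR97], ours is randomized and is given a bound on the size of the target. Appendix C shows that such a bound is necessary.

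## 2 Preliminaries

We fix an alphabet $\Sigma$ with $\sigma$ letters. The empty string is $\epsilon$, and $\mathrm{Pref}(x)$ is the set of prefixes of $x$, including $\epsilon$ and $x$. Logarithms are in base 2.

The learner receives a number $n$, and the target is a dfa $M_*$ with at most $n$ states. A Membership query asks whether $M_*$ accepts a string. An Equivalence query proposes a dfa, and the teacher answers YES or returns any *counterexample*, that is, a string on which the dfa and $M_*$ differ. A learner runs in polynomial time if, at every moment, the time used is polynomial in $n$ and in the length $m$ of the longest counterexample so far. A parallel learner works in *rounds*: the queries of a round depend only on the answers from earlier rounds. A PRAM running in time $t$ uses at most $t$ rounds.

The *defect* of a dfa $M$ with state set $Q$ and transition function $\delta$ is
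$$\mathrm{def}(M)=\sum_{a\in\Sigma}\bigl(|Q|-|\delta(Q,a)|\bigr).$$
This is the number of transitions that must be redirected to make each map $\delta(\cdot,a)$ a permutation.

We also use *multiplicity automata* over a field $\mathbb F$. Such an automaton $A$ of dimension $r$ consists of a row vector $\alpha$, a column vector $\beta$, and an $r\times r$ matrix $A_a$ for each letter. It computes $f_A(x)=\alpha A_x\beta$, where $A_x$ is the product of the matrices of the letters of $x$. We define
$$\mathrm{def}(A)=\sum_{a\in\Sigma}(r-\mathrm{rank}\,A_a).$$
A dfa is a multiplicity automaton over $GF(2)$ whose states are the unit vectors, and for it the two definitions agree.

We use two known results.

**Fact 2.1** [Sch61]. From a multiplicity automaton of dimension at most $n$, one can compute in polynomial time an equivalent one $H=(\alpha',(H_a),\beta')$ of dimension $r\le n$, together with sets $S$ and $E$, such that:

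- $S$ and $E$ each contain $\epsilon$ and consist of at most $n$ strings, of length less than $n$;
- the vectors $\alpha'H_s$ ($s\in S$) span $\mathbb F^r$, and so do the vectors $H_e\beta'$ ($e\in E$).

We call $H$, taken with $S$ and $E$, a *reduced form*. The zero function has $r=0$.

**Fact 2.2** [Ang87]. The algorithm $L^*$ learns every dfa with at most $n$ states in time polynomial in $n$ and $m$. It proposes at most $n$ hypotheses, each with at most $n$ states.

## 3 The Algorithm

Our upper bound is the following.

**Theorem 3.1.** There is a randomized polynomial-time learner for DFA that always outputs a dfa equivalent to $M_*$ and, with probability at least $1-2^{-n}$, receives at most $\mathrm{def}(M_*)$ counterexamples. It does not need to know the defect.

We first explain the idea. The algorithm of [BDGW94] extends its table by all strings of length up to $k$. By Lemma A.4 of that paper, a hypothesis that survives this test is either correct or at least $k$ states too small. Only $k=O(\log n)$ is feasible, which leads to $n/\log n$ counterexamples.

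We extend by long random strings instead, and measure progress by the defect. A random walk can have an exponentially small chance of reaching the errors of a hypothesis only if some current keeps carrying it back. Such a current has to end at transitions that merge, and these merges must be additional to those of the hypothesis. Lemmas 3.2 and 3.3 make this precise.

**(Random Strings and Probes)**

Put
$$T=8\sigma n^2,\qquad \theta=\frac{T}{T+1},\qquad \eta=\frac1{8\sigma n^2}.$$
A *random string* is generated letter by letter. At each step we stop with probability $1-\theta$, and otherwise append a uniformly chosen letter. Thus a given $y$ is a prefix of the random string with probability $(\theta/\sigma)^{|y|}$.

A *probe* for a reduced form $H$ is the set
$$S\cdot \mathrm{Pref}(x)\cdot\Sigma^{\le1}\cdot E,$$
where $x$ is a random string. For automata $A$ and $B$, let $\Delta_H(A,B)$ be the probability that a probe for $H$ contains a string on which they differ. This quantity satisfies the triangle inequality.

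**(Algorithm *TALFA*)**

Figure 1 shows the algorithm *TALFA* ("Test-and-Ask Learner for Finite Automata"). It simulates $L^*$, and shows a hypothesis to the teacher only after testing it. The variables $G$ and $w$ hold the last hypothesis refuted by the teacher, in reduced form, and its counterexample. We set $K=32\sigma n^3$.

```
 1. start L*;
 2. while true do
 3.    run L* until it proposes a dfa D;
 4.    H := a reduced form of D;
 5.    U := the union of K fresh probes for H;
 6.    if G is defined then add w and K fresh probes for G to U fi;
 7.    ask all strings of U as Membership queries;
 8.    if D is wrong on some u in U then
 9.       give u to L* as a counterexample
10.    else
11.       ask D as Equivalence query;
12.       if the answer is YES then output D and halt fi;
13.       w := the counterexample; G := H; give w to L* fi
14. od.
```

Figure 1: Learning Algorithm *TALFA*

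**(Correctness of *TALFA*)**

The analysis depends on two lemmas, proved in Appendix A. The first says when a random walk leaves a subspace quickly.

**Lemma 3.2.** Let $A_a$ ($a\in\Sigma$) be linear maps on a space $V$ of dimension at most $n$. Let $R$ be a subspace, and let $(v_s)_{s\in S}$ be finitely many vectors. For a subspace $X$, write $X_a=\{v\in R: vA_a\in X\}$. Assume that

1. $\sum_a\dim X_a\le\sigma\dim X$ for every subspace $X$ containing all the $v_s$, and
2. $v_sA_y\notin R$ for some $s$ and some string $y$.

Let $\pi_s$ be the probability that a random string has a prefix $y$ with $v_sA_y\notin R$. Then $\sum_s \pi_s\ge 1/(8\sigma n)$.

The second lemma takes the place of Lemma A.4 of [BDGW94].

**Lemma 3.3.** Let $H$ be a reduced form, and let $A$ be a multiplicity automaton of dimension at most $n$ that is not equivalent to $H$. If $\Delta_H(H,A)<\eta$, then $\mathrm{def}(A)>\mathrm{def}(H)$.

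Every string given to $L^*$ is a true counterexample. By Fact 2.2, *TALFA* halts within $n$ iterations with a correct output.

Call an iteration *misleading* if it reaches line 11 although $\Delta_H(D,M_*)\ge\eta/2$, or although $G$ is defined and $\Delta_G(D,M_*)\ge\eta/2$. The probes are drawn after $D$, $H$, and $G$ are fixed. Hence an iteration is misleading with probability at most $2(1-\eta/2)^K\le 2e^{-2n}$.

Suppose that no iteration is misleading. Let $H_1,\dots,H_k$ be the reduced forms of the hypotheses refuted by the teacher, in order. For $i<k$, the automata $H_i$ and $H_{i+1}$ are inequivalent, since line 6 ensures that $H_{i+1}$ is right on the counterexample to $H_i$. Moreover,
$$\Delta_{H_i}(H_i,H_{i+1})\le\Delta_{H_i}(H_i,M_*)+\Delta_{H_i}(M_*,H_{i+1})<\eta .$$
Likewise, $H_k$ and $M_*$ are inequivalent and $\Delta_{H_k}(H_k,M_*)<\eta$. Lemma 3.3 gives
$$0\le \mathrm{def}(H_1)<\mathrm{def}(H_2)<\dots<\mathrm{def}(H_k)<\mathrm{def}(M_*),$$
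so $k\le\mathrm{def}(M_*)$.

**(Conclusion of proof)**

The algorithm draws at most $2nK$ random strings, whose lengths are geometric with mean $T$. Cutting them off at a suitable polynomial length changes the execution with probability at most $e^{-2n}$, and makes the running time polynomial in every execution. The bound on the counterexamples then fails with probability at most $(2n+1)e^{-2n}\le2^{-n}$. This proves Theorem 3.1. $\square$

## 4 Lower Bounds

We now show that Theorem 3.1 is optimal up to a constant factor for $64\le d\le n/\log n$, and that it has no counterpart for parallel time. We take $\Sigma=\{0,1\}$. Any further letters can act as the identity.

Call a learner *$P$-bounded* if, as long as it has received no counterexample longer than $n$, it asks at most $P$ queries in total and its Membership queries have length at most $P$. A polynomial-time learner is $n^{O(1)}$-bounded. So is a polynomial-time PRAM with polynomially many bit processors in the sense of [BDGW94]. The learner may be randomized, may compute without restriction, and may use hypotheses of any form. Put $\ell=\lceil2\log P\rceil+3$.

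**Theorem 4.1.** Let $k=\min\{\lfloor d/64\rfloor,\lfloor (n-1)/(2\ell+2)\rfloor\}$. For every $P$-bounded learner there are a target with at most $n$ states and defect at most $d$, and a teacher, such that the learner succeeds with fewer than $k$ counterexamples with probability at most $1/4$.

**Theorem 4.2.** Let $\tau=\lfloor(n-2)/(2\ell)\rfloor$. For every $P$-bounded learner there are a target with at most $n$ states and defect at most 64, and a teacher, such that the learner succeeds in fewer than $\tau$ rounds with probability at most $1/4$.

Combine these with Theorem 3.1 and with the $O(n/\log n)$ upper bounds on counterexamples [BDGW92, BGHM93] and on CRCW PRAM time [BDGW94].

**Corollary 4.3.** Let $d\ge64$. For dfa with at most $n$ states and defect at most $d$, polynomial-time learning takes $\Theta(\min\{d,n/\log n\})$ counterexamples, and learning with polynomially many processors takes time $\Theta(n/\log n)$.

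Both proofs need a lock that no string can open for two different keys. With constant defect, almost no wrong letter can be fatal, so a run may recover from its mistakes any number of times. We arrange that two runs with different keys cannot recover together.

**(Codewords)**

A *key* $\kappa=\kappa_1\cdots\kappa_q\in\{0,1\}^q$ has a *codeword* $c(\kappa)=c_1\cdots c_{2q}$. The odd positions carry the key: $c_{2i-1}=\kappa_i$. The even positions do not depend on it. Write an even $i$ as $2^{h+1}(2u+1)$, define its *level* as $j=2h+(u\bmod2)$, and set
$$c_i=\lfloor i/2^{j+5}\rfloor \bmod 2 .$$

**(Locks)**

The automaton $\mathrm{Lock}(\kappa)$ has states $1,\dots,2q+1$ and a sink $\bot$, and starts in state 1. A letter $a$ is *right* at $i$ if $i\le2q$ and $c_i=a$. Otherwise it is *wrong* at $i$.

- If $a$ is right at $i$, it leads to $i+1$.
- If $a$ is wrong at $i$, let $i'$ be the largest state with $1\le i'<i$ and $i'\equiv i \pmod{32}$ at which $a$ is wrong. Then $a$ leads to $i'+1$, or to $\bot$ if there is no such $i'$.

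Under a fixed letter, no state other than $\bot$ has two predecessors. Indeed, if the letter is right at $i$, the only predecessor of $i+1$ is $i$. If it is wrong at $i$, the only possible predecessor is the next state in the residue class of $i$ at which it is wrong. At most one state of each residue class goes to $\bot$, so the defect is at most 64. No transition enters state 1.

The following property is proved in Appendix B.

**Lemma 4.4.** Let $\kappa\ne\kappa'$ be keys of the same length whose codewords first differ at position $i_*$. If a string leads $\mathrm{Lock}(\kappa)$ to a state $z\ne\bot$ and $\mathrm{Lock}(\kappa')$ to a state $z'\ne\bot$, then $z+z'\le2i_*$.

In the next two proofs, we fix the learner's coins and choose the keys uniformly at random. Averaging then yields a fixed hard target. The learner's output is treated as one more Equivalence query.

**Proof of Theorem 4.1.** Assume $k\ge1$. Take $k$ locks with independent keys $\kappa^1,\dots,\kappa^k$ of length $\ell$ and a common sink. Add states $s_1,\dots,s_k$, with $s_1$ initial. Letter 0 permutes these cyclically, and letter 1 leads from $s_j$ to state 1 of lock $j$. The accepting states are the states $2\ell+1$ of the locks. This dfa has $k(2\ell+2)+1\le n$ states and defect at most $64k\le d$.

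By Lemma 4.4, a string that enters lock $j$ is accepted for at most one value of $\kappa^j$. In particular, the only accepted string in
$$W_j=\{0^{j-1}1\,c(\kappa):\kappa\in\{0,1\}^\ell\}$$
is the one with $\kappa=\kappa^j$. The teacher scans $W_1,\dots,W_k$ in a fixed order and returns the first error of the hypothesis, if there is one. These strings have length at most $n$.

Let *stage $j$* consist of the queries after the $(j-1)$st Equivalence query, up to and including the $j$th. Consider an ideal execution of stages $1,\dots,k$, cut off after $P+1$ queries. In its stage $j$, Membership queries that enter locks $j,\dots,k$ are answered NO, and the others are answered truthfully. The Equivalence query receives the first error in $W_1,\dots,W_j$, and the execution stops if there is none.

The queries of ideal stage $j$ depend only on $\kappa^1,\dots,\kappa^{j-1}$. So each Membership query is answered falsely with probability at most $2^{-\ell}$, and the $j$th hypothesis is right on all of $W_j$ with probability at most $2^{-\ell}$. Except with probability $(P+1)2^{-\ell}\le1/4$, none of these events occurs. In that case the real execution agrees with the ideal one, and none of the first $k$ hypotheses is correct. $\square$

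**Proof of Theorem 4.2.** Assume $\tau\ge1$. The target is a single lock with a key $\kappa$ of length $\tau\ell$, in which state $i$ is accepting if $i\le2\tau\ell$ and $c_i=1$. It has $2\tau\ell+2\le n$ states. The string $u_i=c_1\cdots c_{i-1}$ leads to state $i$, so it is accepted exactly when $c_i=1$. The teacher returns the shortest $u_i$ on which the hypothesis is wrong, if there is one.

Let $\kappa[j]$ be the first $j\ell$ bits of the key. They determine the transitions out of the states $1,\dots,2j\ell$, and which of these states accept. Call a query of round $j$ *lucky* if it is

- a Membership query whose run visits a state greater than $2j\ell$, or
- an Equivalence query whose hypothesis is right on $u_1,\dots,u_{2j\ell}$.

Whether a given query is lucky in round $j$ depends only on $\kappa[j]$. So does its answer, if it is not lucky.

A hypothesis is lucky for at most one value of $\kappa[j]$, because its answers determine $c_1,\dots,c_{2j\ell}$ one after another. By Lemma 4.4, each nonempty prefix of a string $w$ leads above $2j\ell$ for at most one value of $\kappa[j]$. Hence $w$ is lucky for at most $|w|\le P$ values.

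The event that no query is lucky before round $j$ is determined by $\kappa[j-1]$, and on this event so are the queries of round $j$. The next $\ell$ key bits are still uniform. Each of these queries is therefore lucky with conditional probability at most $P2^{-\ell}$.

Summing over the at most $P+1$ queries, a lucky query occurs in rounds $1,\dots,\tau$ with probability at most $P(P+1)2^{-\ell}\le1/4$. A correct output after fewer than $\tau$ rounds would be such a query. $\square$

Theorem 4.2 fails at defect 0, for the reason exploited in [RS93]. A permutation automaton and its product with itself are Eulerian graphs, so a random walk of polynomial length covers the component in which it starts. With high probability, the prefixes of one long uniform string $x$ then reach all reachable states and separate all inequivalent ones. The single round of queries $\mathrm{Pref}(x)\cdot\Sigma^{\le1}\cdot\mathrm{Pref}(x)$ identifies the target.

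## 5 Conformance Testing and Multiplicity Automata

We close with two further uses of Lemma 3.3. In conformance testing, one wants a set of strings that distinguishes a specification from every inequivalent implementation with at most $n$ states. In general its size must be exponential in the number of extra states [Vas73]. This cost disappears if the implementation is no more irreversible than the specification, however large the defect of the specification is.

**Corollary 5.1.** Given a minimum dfa $D$ with at most $n$ states, one can construct in randomized polynomial time a set of strings that, with high probability, distinguishes $D$ from every inequivalent dfa $M$ with at most $n$ states and $\mathrm{def}(M)\le\mathrm{def}(D)$.

**Proof.** Let $S$ reach all states of $D$ and let $E$ separate them, where both sets contain $\epsilon$ and have at most $n$ elements. Repeat the proof of Lemma 3.3 with $H=D$ and $A=M$. This time, let $\mathit{row}$ and $\mathit{row}'$ be the linear maps that send each state to the unit vector indexed by its tuple of answers on $E$. Properties (P1) and (P2) of that proof still hold, so a probe exposes each such $M$ with probability at least $\eta$. There are $2^{O(n\log n)}$ candidates for $M$, and hence $O(n^3\log n)$ probes expose them all. $\square$

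The condition cannot be relaxed to $\mathrm{def}(M)\le\mathrm{def}(D)+64$. Let $D$ accept nothing. The locks with $2q+2$ states that accept only in state $2q+1$ have nonempty, pairwise disjoint languages, so $2^q$ tests are needed.

Lemma 3.3 holds over every field. Multiplicity automata of dimension at most $n$ can be learned with polynomially many field operations and value queries, using $O(n)$ hypotheses of dimension at most $n$ [BBBKV00]. With that learner in place of $L^*$, the proof of Theorem 3.1 shows that a multiplicity automaton $A$ is learned, with high probability, from at most $\mathrm{def}(A)$ counterexamples.

## References

[Ang87] D. Angluin, "Learning regular sets from queries and counterexamples", *Information and Computation*, Vol. 75, 1987, pp. 87–106.

[BBBKV00] A. Beimel, F. Bergadano, N.H. Bshouty, E. Kushilevitz, and S. Varricchio, "Learning functions represented as multiplicity automata", *Journal of the ACM*, Vol. 47, 2000, pp. 506–530.

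[BDGW92] J.L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe, "A note on the query complexity of learning DFA", in *Proc. Third Workshop on Algorithmic Learning Theory*, 1992, pp. 53–62.

[BDGW94] J.L. Balcázar, J. Díaz, R. Gavaldà, and O. Watanabe, "An optimal parallel algorithm for learning DFA", in *Proc. Seventh Annual ACM Conference on Computational Learning Theory*, 1994.

[BGHM93] N.H. Bshouty, S.A. Goldman, T.R. Hancock, and S. Matar, "Asking queries to minimize errors", in *Proc. Sixth Annual ACM Conference on Computational Learning Theory*, 1993, pp. 41–50.

[Fur63] H. Furstenberg, "Noncommuting random products", *Transactions of the AMS*, Vol. 108, 1963, pp. 377–428.

[Gac86] P. Gács, "Reliable computation with cellular automata", *Journal of Computer and System Sciences*, Vol. 32, 1986, pp. 15–78.

[HN75] G. Harder and M.S. Narasimhan, "On the cohomology groups of moduli spaces of vector bundles on curves", *Mathematische Annalen*, Vol. 212, 1975, pp. 215–248.

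[KGV23] L. Kruger, B. Garhewal, and F. Vaandrager, "Lower bounds for active automata learning", in *Proc. International Conference on Grammatical Inference*, PMLR Vol. 217, 2023.

[Moo56] E.F. Moore, "Gedanken-experiments on sequential machines", in *Automata Studies*, Princeton University Press, 1956, pp. 129–153.

[RR97] D. Ron and R. Rubinfeld, "Exactly learning automata of small cover time", *Machine Learning*, Vol. 27, 1997, pp. 69–96.

[RS93] R.L. Rivest and R.E. Schapire, "Inference of finite automata using homing sequences", *Information and Computation*, Vol. 103, 1993, pp. 299–347.

[Sch61] M.P. Schützenberger, "On the definition of a family of automata", *Information and Control*, Vol. 4, 1961, pp. 245–270.

[Vas73] M.P. Vasilevskii, "Failure diagnosis of automata", *Cybernetics*, Vol. 9, 1973, pp. 653–665.

[VM25] F. Vaandrager and I. Melse, "New fault domains for conformance testing of finite state machines", in *Proc. CONCUR 2025*; arXiv:2410.19405.

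## Appendix A. Proofs of Lemmas 3.2 and 3.3

The first proof borrows two classical ideas. One is Furstenberg's study of the subspaces of largest mass under a stationary measure [Fur63]. The other is the uniqueness argument behind Harder–Narasimhan filtrations [HN75]. We need a quantitative version for singular maps and a walk that is stopped on leaving $R$.

**Proof of Lemma 3.2.** Call a pair $(s,y)$ *live* if $v_sA_{y'}\in R$ for every proper prefix $y'$ of $y$. Its *point* is $v_sA_y$, and its *weight* is $(\theta/\sigma)^{|y|}$. For a subspace $X$, let $\nu(X)$ be the total weight of the live pairs whose point is not in $X$. This is finite because $\theta<1$.

The live pairs with point outside $R$ describe the first exits from $R$, so $\nu(R)=\sum_s\pi_s$. Checking each point separately gives
$$\nu(X+Y)+\nu(X\cap Y)\le\nu(X)+\nu(Y).\tag{1}$$

Suppose that $X$ contains every $v_s$. Then the pairs counted by $\nu(X)$ are exactly the $(s,ya)$ such that $(s,y)$ is live and has its point in $R\setminus X_a$. Since $X_a\subseteq R$,
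$$\nu(X)=\frac\theta\sigma\sum_a\bigl(\nu(X_a)-\nu(R)\bigr).\tag{2}$$

Define $g(\lambda)=\inf_X(\nu(X)+\lambda\dim X)$. This is the minimum of at most $n+1$ affine functions of $\lambda$, one for each dimension. Put $\gamma=1/(4n)$. As $2\gamma\le1/(n+1)$, there is an interval $[\lambda-\gamma,\lambda+\gamma]\subseteq[0,1]$ on which $g$ is affine, with some integer slope $k$. Fix this $\lambda$, and define the *excess*
$$\mathrm{ex}(X)=\nu(X)+\lambda\dim X-g(\lambda).$$
From $\nu(X)+(\lambda\pm\gamma)\dim X\ge g(\lambda)\pm\gamma k$ we obtain
$$\mathrm{ex}(X)\ge\gamma\,|\dim X-k|.\tag{3}$$

*Claim 1.* One subspace $Z$ has excess 0, and every other subspace has excess at least $\gamma$.

*Proof.* Suppose that $X\ne Y$ both have excess less than $\gamma$. By (3) both have dimension $k$, so neither $X+Y$ nor $X\cap Y$ has dimension $k$. By (1), (3), and the dimension formula,
$$\mathrm{ex}(X)+\mathrm{ex}(Y)\ge\mathrm{ex}(X+Y)+\mathrm{ex}(X\cap Y)\ge2\gamma,$$
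a contradiction. So at most one subspace has excess less than $\gamma$. Since the infimum of the excess is 0, such a subspace exists and has excess 0. $\square$ Claim 1

*Claim 2.* $Z$ contains every $v_s$, and $\nu(Z)\le n$.

*Proof.* The pair $(s,\epsilon)$ is live and has weight $1>\lambda$. If $v_s\notin Z$, adjoining $v_s$ to $Z$ would make the excess negative. The second statement follows from $\mathrm{ex}(Z)\le\mathrm{ex}(V)$ and $\nu(V)=0$. $\square$ Claim 2

If $Z_a=Z$ for every $a$, then $Z$ is an invariant subspace of $R$ that contains every $v_s$. Assumption 2 excludes this, so some $Z_a$ has excess at least $\gamma$. Using $\mathrm{ex}(Z)=0$, assumption 1, and (2), we get
$$\gamma\le\sum_a\mathrm{ex}(Z_a)\le\sum_a\nu(Z_a)-\sigma\nu(Z)=\sigma\nu(R)+\frac{\sigma\nu(Z)}{T}\le\sigma\nu(R)+\frac1{8n}.$$
Hence $\nu(R)\ge1/(8\sigma n)$. $\square$

**Proof of Lemma 3.3.** We assume $\mathrm{def}(A)\le\mathrm{def}(H)$ and prove $\Delta_H(H,A)\ge\eta$. Every probe contains $S\cdot E$, so we may suppose that $A$ and $H$ agree on this set.

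Write $A=(\alpha,(A_a),\beta)$, acting on the space $V$ of row vectors, and $H=(\alpha',(H_a),\beta')$, acting on $\mathbb F^r$. Define the linear maps
$$\mathit{row}(v)=(vA_e\beta)_{e\in E},\qquad \mathit{row}'(z)=(zH_e\beta')_{e\in E}.$$
We use only two of their properties:

(P1) $\mathit{row}'$ is injective.

(P2) $\mathit{row}(\alpha A_u)=\mathit{row}'(\alpha'H_u)$ if and only if $A$ and $H$ agree on $u\cdot E$.

Say that $z\in\mathbb F^r$ *matches* $v\in V$ if $\mathit{row}(v)=\mathit{row}'(z)$ and $\mathit{row}(vA_a)=\mathit{row}'(zH_a)$ for every letter $a$. The vectors $v$ that have a match form a subspace $R$. Put $v_s=\alpha A_s$ for $s\in S$. We check the two assumptions of Lemma 3.2.

*Assumption 1.* Let $X$ contain every $v_s$. The vectors $\alpha'H_s$ span $\mathbb F^r$, so (P2) gives $\mathit{row}(X)\supseteq\mathit{row}'(\mathbb F^r)$. By (P1), $\dim\mathit{row}(X)\ge r$.

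Fix a letter $a$, and let $Y$ be the image of $X_a$ under $A_a$. Then $Y\subseteq X$. Every vector of $X_a$ has a match, so $\mathit{row}(Y)\subseteq\mathit{row}'(\mathbb F^rH_a)$. Therefore
$$\dim X-\dim Y\ \ge\ \dim\mathit{row}(X)-\dim\mathit{row}(Y)\ \ge\ r-\mathrm{rank}\,H_a .$$
Also $\dim X_a\le\dim Y+\dim\ker A_a$. Summing over the letters,
$$\sum_a\dim X_a\le\sigma\dim X-\mathrm{def}(H)+\mathrm{def}(A)\le\sigma\dim X .$$

*Assumption 2.* Suppose that $\alpha A_u\in R$ for every $u$. We show by induction that $\mathit{row}(\alpha A_u)=\mathit{row}'(\alpha'H_u)$. This holds for $u=\epsilon\in S$. If it holds for $u$, then by (P1) the match of $\alpha A_u$ must be $\alpha'H_u$, and so it holds for each $ua$. Since $\epsilon\in E$, it follows that $A$ and $H$ are equivalent, a contradiction.

By Lemma 3.2 and $|S|\le n$, there is an $s\in S$ such that, with probability at least $\eta$, a random string has a prefix $y$ with $\alpha A_{sy}\notin R$. In that event $\alpha'H_{sy}$ does not match $\alpha A_{sy}$. By (P2), the automata then differ somewhere on $sy\cdot\Sigma^{\le1}\cdot E$, which is part of the probe. $\square$

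## Appendix B. Proof of Lemma 4.4

The proof is an induction over scales, a style of argument familiar from work on reliable cellular automata [Gac86]. Let $c$ and $c'$ be the two codewords, of length $2q$, and put $p_j=2^{\lfloor j/2\rfloor+3}$. The even positions were chosen to make the following true.

**Fact B.1.** Let $t$ be an odd multiple of $2^j$. Among any $p_j$ consecutive integers $i$ such that $i$ and $i+32t$ lie in $[1,2q]$, there is one with $c_i\ne c'_{i+32t}$.

**Proof.** The positions of level $j$ form one residue class modulo $p_j$, so one of the given integers $i$ has level $j$. Since $p_j$ divides $32t$, so does $i+32t$. Adding $32t$, an odd multiple of $2^{j+5}$, changes the parity of $\lfloor i/2^{j+5}\rfloor$. $\square$

Follow both locks as they read the string. Neither visits $\bot$. Each letter changes their states by $1-32e$ and $1-32e'$, for integers $e,e'\ge0$, where the value 0 means that the letter is right. The current states $z,z'$ therefore always satisfy $z'-z=32t$ for an integer $t$. We call $t$ the *line* and $y=(z+z')/2=z+16t$ the *height*.

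Consider three kinds of moves on integer pairs $(t,y)$.

- A *climb* goes to $(t,y+1)$. It is allowed only if $i=y-16t$ and $i+32t$ lie in $[1,2q]$ and $c_i=c'_{i+32t}$.
- A *drop* keeps the line and lowers the height.
- A *shift* goes to $(t\pm1,y-15)$.

A letter with $e=e'=0$ is a climb. Any other letter changes the line by $e-e'$ and the height by
$$1-16(e+e')\le-15|e-e'|,$$
so it can be replaced by $|e-e'|$ shifts and at most one drop. It is thus enough to show that every sequence of moves from $(0,1)$ ends at height at most $i_*$.

The *gain* of a sequence is its final height minus its initial height. A *$j$-line* is a line divisible by $2^j$. A *$j$-trip* is a sequence that starts with a shift from a $j$-line and has no intermediate point on a $j$-line. It is a *$j$-crossing* if it ends on a $j$-line other than the one where it began.

Define $b_{2h}=12\cdot2^h$ and $b_{2h+1}=16\cdot2^h$. Then $b_j\ge p_j$ and $b_{j+1}=2b_j-p_j$.

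*Claim.* Every $j$-trip has gain at most 0, and every $j$-crossing has gain at most $-b_j$.

*Proof.* A 0-trip is a single shift, with gain $-15\le-b_0$.

Assume the claim for $j$, and take a $(j+1)$-trip. Its intermediate points lie strictly between two consecutive $(j+1)$-lines. Exactly one $j$-line $t$ lies there, and $t$ is an odd multiple of $2^j$. If the trip never visits $t$, then it is a $j$-trip and is not a $(j+1)$-crossing, so we are done.

Otherwise, cut it at all its visits to $t$. This produces:

- a first piece, which is a $j$-crossing;
- middle pieces from $t$ to $t$, each of which is a climb, a drop, or a $j$-trip;
- possibly a last piece, which is a $j$-trip. If the whole trip is a $(j+1)$-crossing, this piece exists and is a $j$-crossing.

By induction, the only middle pieces with positive gain are the climbs. So if the middle pieces gain $G>0$ in total, there are climbs on line $t$ from $G$ consecutive heights. Fact B.1 gives $G<p_j$.

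The whole trip therefore gains at most $-b_j+p_j\le0$. If it is a $(j+1)$-crossing, it gains at most $-2b_j+p_j=-b_{j+1}$. $\square$ Claim

Now take any sequence of moves from $(0,1)$, and choose $j$ so large that line 0 is the only $j$-line it visits. Cutting at the visits to line 0 divides it into climbs on line 0, drops, and $j$-trips. Only the climbs have positive gain. No climb on line 0 starts at height $i_*$, because $c_{i_*}\ne c'_{i_*}$. As the initial height is $1\le i_*$, the final height is at most $i_*$. $\square$

## Appendix C. Why a Bound on the Number of States Is Needed

The algorithm of [BDGW94] can do without knowing $n$. For a bound in terms of the defect alone, this is impossible.

**Proposition C.1.** Consider a learner for DFA that is not given $n$, is always correct, and runs in time polynomial in $m$ and the size of the target. For every $k$ there are a permutation automaton and a teacher from which it receives at least $k$ counterexamples with probability at least $3/4$.

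**Proof.** On targets with at most $n$ states, the learner is $P$-bounded with $P=n^{O(1)}$. Choose $n$ so large that the construction of Theorem 4.1 has room for $k$ locks. That proof gives a target $M$ on which, with probability at least $3/4$, the first $k$ hypotheses are refuted by strings from $W_1,\dots,W_k$. None of them is the output, as the learner is always correct. Up to that point, all Membership queries and counterexamples have length at most $N=\max\{P,n\}$.

Form the tree of all strings of length at most $N$, and let a node accept if $M$ accepts its string. Each letter acts on this tree as a partial injection, which we extend to a permutation. The resulting permutation automaton agrees with $M$ on $\Sigma^{\le N}$. A teacher for it that also scans $W_1,\dots,W_k$ first gives the same answers, and hence the same $k$ counterexamples. $\square$
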